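# Sharp Universal Approximation Rates for All Hölder Activation Functions, and No Rate for Continuous Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every continuous non-polynomial activation function is universal, but this fact says nothing about the number of neurons required. This paper shows which rates follow from the regularity of the activation alone. The main result is: *if an activation is Hölder of order $\alpha>0$ and non-polynomial on some interval, then one hidden layer with $N$ neurons approximates the unit ball of the Hölder class of order $s$ on $[-1,1]^n$ with uniform error at most $CN^{-s/n}$, for all $0<s<n(\alpha+\frac12)$.* There is no logarithmic factor, the constant depends only on $n,s,\alpha$, and the order cannot be improved over this class of activations. In particular, Jackson's inequality holds for every such activation when $n\ge2$. We also show that Hölder continuity cannot be replaced by continuity. There are continuous, compactly supported activations with positive integral for which *every* non-constant Hölder function is approximated more slowly than any rate prescribed in advance, even with unrestricted weights.

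**Highlights**

- One non-asymptotic estimate in the uniform norm covers all non-polynomial Hölder activations, including nowhere differentiable ones.
- No decay, growth, integrability or Fourier condition is needed.
- The number of neurons is determined before the activation is chosen, and its order is optimal in the worst case.
- Universality of a merely continuous activation implies no rate, even for linear targets.

## 1. Introduction

A network with one hidden layer computes a linear combination of neurons $\sigma(w\cdot x+b)$. Cybenko [2] proved that such networks are dense in the continuous functions on compacta when $\sigma$ is a continuous sigmoid. Leshno, Lin, Pinkus and Schocken [3] showed that a continuous activation has this property exactly when it is not a polynomial; see also the survey [4]. *Does universality always come with a rate?*

For smooth activations it does. Mhaskar [5] obtained the rate $N^{-s/n}$ for targets of smoothness $s$ when $\sigma$ is infinitely differentiable and non-polynomial on an interval. A version with moduli of smoothness is in [6]. Recent work attains optimal Sobolev rates with prescribed hidden parameters for classes of analytic [7] and smooth sigmoidal [8] activations, and for Gaussians and differences of hyperbolic tangents [9].

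For non-smooth activations, the known results use additional structure. Petrushev [10] and Maiorov and Meir [11] proved estimates in integral norms for activations of special types. For rectified powers $\max(0,t)^k$, the uniform rate $N^{-s/n}$ was established for $s\le(n+2k+1)/2$ in [12, 13], using Siegel's discrepancy estimates [14]. Extending Barron's theorem [15], Siegel and Xu [16] obtained $L^2$ rates on Barron spaces for activations that decay, are periodic, or satisfy a Fourier condition. On the negative side, Almira et al. [17] fix the activation and find a continuous target that is approximated arbitrarily slowly. This leaves open whether a universal activation can be slow on smooth targets.

Our starting point is the framework of Bui-Thanh [1]. There, $\sigma$ is called a network approximate identity (nAI) if some finite univariate network is integrable and can be normalized to have integral one. The main result of [1] is that nAI activations are universal. It is proved by convolution and quadrature in one dimension, and by $n$-fold composition, under further conditions, in $n$ dimensions. A rate is also stated in [1]; we discuss it in Remark 2.

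The objective of this paper is a sharp quantitative version of that result, with one hidden layer in every dimension. Our contributions are the following. i) We replace the nAI property by a local condition: the activation is Hölder and non-polynomial on one interval. ii) Under this condition we prove the uniform rate $N^{-s/n}$ for $s<n(\alpha+\frac12)$, with a constant independent of the activation, together with a matching worst-case lower bound (Theorem 1). iii) We deduce Jackson's inequality for all continuous targets (Corollary 1). iv) We prove that no rate is valid for all continuous nAI activations (Theorem 2). Thus neither the theorem of [1] nor that of [3] has a quantitative form in its full generality.

Several tools are borrowed. Lemma 1 is Mhaskar's argument. The reconstruction formula in Section 5 is a ridgelet formula [18, 19]. Stratifying the parameters goes back to Makovoz [20], and thinning a measure by repeated partial coloring follows Matoušek [21] and Siegel [14]. The selection of a scale in Appendix A is in the spirit of Pólya peaks, and Section 8 uses Riesz products as in Sidon's theorem on lacunary series. To our knowledge, the new ingredients are the normal form of Lemma 2, the dual function built from it, and the merging argument in the proof of Theorem 2.

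Section 2 fixes notation. Section 3 brings a rough activation into a normal form, and Section 4 provides quadrature rules. Section 5 derives a reproducing formula from the normal form, and Section 6 discretizes it. The rates are proved in Section 7 and the negative result in Section 8. Section 9 concludes, and Appendix A contains the proof of the normal form.

## 2. Notations

Let $Q=[-1,1]^n$. We write $|x|$ for the Euclidean norm, $\|\cdot\|_A$ for the supremum norm on a set $A$, $\|\cdot\|_p$ for the $L^p$ norm on the whole space, and $\omega(f,\delta)$ for the modulus of continuity. If $s=k+s'$ with $k$ a non-negative integer and $0<s'\le1$, then $\mathcal H^s$ is the space of functions with bounded derivatives up to order $k$ whose derivatives of order $k$ are $s'$-Hölder. Thus $\mathcal H^1$ is the Lipschitz class. For $\sigma:\mathbb R\to\mathbb R$, put
$$E_N(f)=\inf\Big\{\Big\|f-\sum_{i=1}^Nc_i\sigma(w_i\cdot x+b_i)\Big\|_Q:\ c_i,b_i\in\mathbb R,\ w_i\in\mathbb R^n\Big\}.$$
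Clearly $E_{N+N'}(f+f')\le E_N(f)+E_{N'}(f')$.

**Definition 1.** For $\alpha>0$, let $\mathcal A_\alpha$ be the set of functions $\sigma:\mathbb R\to\mathbb R$ for which there is a bounded open interval $I$ such that $\sigma|_I$ belongs to $\mathcal H^\alpha(I)$ and is not a polynomial.

The Fourier transform is $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$, and the *spectrum* of $f$ is the support of $\hat f$. In Sections 3–7, constants $C$ depend only on the dimension and on the fixed exponents $\alpha,\beta,\eta,r,s$. They never depend on $\sigma$, on $f$, or on the parameters $\lambda,\gamma,K$ below.

## 3. Convolution and a normal form for activation functions

We distinguish two cases according to the smoothness of $\sigma$. The first is classical [5].

**Lemma 1.** *Let $\gamma\ge1$ be an integer. If $\sigma\in C^{\gamma-1}(I)$ is not a polynomial on the open interval $I$, then $E_{\gamma^n}(P)=0$ for every polynomial $P$ of total degree less than $\gamma$.*

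*Proof.* On some subinterval $\sigma^{(\gamma-1)}$ has no zero. By Rolle's theorem the lower derivatives have finitely many zeros there, so there is $b$ with $\sigma^{(k)}(b)\ne0$ for all $k<\gamma$. For a multi-index $m$ with $|m|<\gamma$, take the forward difference quotient of $w\mapsto\sigma(w\cdot x+b)$ at $w=0$, of order $m$ and step $h$. As $h\to0$ it converges uniformly on $Q$ to $\sigma^{(|m|)}(b)x^m$. All these quotients use only the weights $w\in h\{0,\dots,\gamma-1\}^n$. ∎

For the second case we need a dyadic decomposition. Fix an even smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For a continuous function $F$ of polynomial growth on $\mathbb R$, let $S_jF$ be obtained by applying the Fourier multiplier $\chi(2^{-j}\xi)$, and put $F_j=S_jF-S_{j-1}F$ for $j\in\mathbb Z$. Define real even Schwartz functions by
$$\hat\kappa(\xi)=\chi(\xi)-\chi(2\xi),\qquad\hat\psi(\xi)=\chi(\xi/2)-\chi(4\xi).$$
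Then $F_0=\kappa*F$, and $\hat\psi=1$ on $\{\frac12\le|\xi|\le2\}$, which contains the spectrum of $\kappa$. For every polynomial $P$,
$$F=S_2F+\sum_{j\ge3}F_j,\qquad\psi*S_2F=\psi*F,\qquad\psi*F_j=0\ \ (j\ge3),\qquad\psi*P=0.\tag{1}$$

**Definition 2.** A function $\tau$ is a *$\gamma$-zoom* of $\sigma$ if for all $R,\varepsilon>0$ there are $c,w,b\in\mathbb R$ and a polynomial $P$ of degree at most $\gamma$ such that $|c\sigma(wt+b)-\tau(t)-P(t)|\le\varepsilon$ for $|t|\le R$.

**Lemma 2 (Normal form).** *Let $\gamma\ge\alpha+1$ be an integer, let $\lambda\ge1$, and put $\theta(u)=\max(u^\alpha,u^\gamma)$. Suppose that $\sigma\in\mathcal H^\alpha(I)\setminus C^{\gamma-1}(I)$ for a bounded open interval $I$. Then $\sigma$ has a continuous $\gamma$-zoom $\tau$ of polynomial growth such that:*

*i) $\int_0^\lambda\tau_0^2=\lambda$;*

*ii) for each $j\in\mathbb Z$, the mean of $\tau_j^2$ over any interval of length $\lambda2^{-j}$ is at most $4\theta(2^{-j})^2$;*

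*iii) $\|(S_j\tau)^{(\gamma+1)}\|_\infty\to0$ as $j\to-\infty$.*

The proof is in Appendix A. No constant depending on $\sigma$ appears in i)–iii), and this is why the final estimate is uniform in the activation.

For such a $\tau$, fix $0<\beta<\alpha$ and $q=\lceil\alpha\rceil$. With the probability densities $\rho_j(t)=2^j/(\pi(1+4^jt^2))$, define
$$g=\psi*\tau=\tau_{-1}+\tau_0+\tau_1,\qquad G_j=\rho_j*\tau_j^2,\qquad G=\sum_{j\ge3}4^{j\beta}\rho_0*G_j.$$

**Lemma 3.** *The following hold.*

*i) $|\tau_j|+2^{-jq}|\tau_j^{(q)}|\le CG_j^{1/2}\le C\lambda^{1/2}\theta(2^{-j})$, and $G_j(t')\le3G_j(t)$ if $|t-t'|\le2^{-j}$.*

*ii) The mean of $G$ over any interval of length $\lambda$ is at most $C$, and $G(t')\le3G(t)$ if $|t-t'|\le1$.*

*iii) $\|F^{(\gamma+1)}\|_\infty\le C\lambda^{1/2}8^\gamma$ for $F=S_2\tau$ and for $F=g$.*

*Proof.* We have $\tau_j=2^j\psi(2^j\cdot)*\tau_j$ and $|\psi|+|\psi^{(q)}|\le C\rho_0$. Jensen's inequality gives the first bound in i). By Lemma 2 ii), the integral of $\tau_j^2$ over an interval of length $2^{-j}$ is at most $4\lambda2^{-j}\theta(2^{-j})^2$. Summing against $\rho_j$ gives the second bound. Both comparisons with the factor $3$ follow from $\rho_0(t')\le3\rho_0(t)$ for $|t-t'|\le1$.

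For $j\ge3$, an interval of length $\lambda$ splits into intervals of length $\lambda2^{-j}$. Hence $\tau_j^2$, and therefore $\rho_0*G_j$, has mean at most $4^{1-j\alpha}$ on every such interval. Since $\beta<\alpha$, ii) follows.

Finally, Lemma 2 iii) and Bernstein's inequality give
$$\|(S_2\tau)^{(\gamma+1)}\|_\infty\le\sum_{j\le2}2^{(j+1)(\gamma+1)}\|\tau_j\|_\infty\le C\lambda^{1/2}\Big(2^{\gamma+1}\sum_{j\le0}2^j+2\cdot8^{\gamma+1}\Big).$$
The bound for $g=\psi*S_2\tau$ follows. ∎

## 4. Quadrature rules with few nodes

We use two known results. Two measures *agree* on a function if they give it the same integral.

**Lemma 4 (Richter [22]).** *Let $\mu$ be a probability measure and let $V$ be a finite-dimensional space of real $\mu$-integrable functions. Some probability measure with at most $\dim V+1$ atoms agrees with $\mu$ on $V$.*

**Lemma 5 (Lovett–Meka [23, Theorem 4]).** *Let $v_1,\dots,v_k\in\mathbb R^D$ and $c_1,\dots,c_k\ge0$ satisfy $\sum_le^{-c_l^2/16}\le D/16$. There is $y\in[-1,1]^D$ with at least $D/2$ coordinates equal to $\pm1$ and with $|v_l\cdot y|\le c_l|v_l|$ for all $l$.*

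The statement in [23] has $|y_i|\ge1-\delta$ in place of $|y_i|=1$. The form above follows by compactness as $\delta\to0$.

The next rule is exact on a subspace and controls a much larger family of functions. It needs only weak pointwise bounds, which matters because the energy of $\tau$ may be concentrated in a few spikes.

**Lemma 6.** *Let $\mu$ be a finitely supported probability measure, let $M\ge1$, and let $V$ be a space of real functions with $\dim V\le M$. Let finitely many functions $\varphi_l$ and numbers $u_l\ge1$ satisfy*
$$\int\varphi_l^2\,d\mu\le M,\qquad|\varphi_l|\le M,\qquad\sum_le^{-u_l}\le M.$$
*There is a probability measure $\nu$, supported on at most $128M$ atoms of $\mu$, that agrees with $\mu$ on $V$ and satisfies $|\int\varphi_l\,d(\nu-\mu)|\le Cu_l$ for all $l$. The constant is absolute.*

*Proof.* Start with $\nu=\mu$. Suppose that $\nu$ has $L>128M$ atoms, with masses $p_i$. The set $B=\{i:p_i\le2/L\}$ has at least $L/2$ elements. Apply Lemma 5 in $\mathbb R^B$ to the following vectors:

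- $(p_iv(i))_{i\in B}$, for $v=1$ and for $v$ in a basis of $V$, with threshold $0$;
- $(p_i\varphi_l(i))_{i\in B}$ and $(p_i\varphi_l(i)^2)_{i\in B}$, with threshold $4\sqrt{u_l}$.

The hypothesis holds because $(M+1)+2M\le|B|/16$. Replacing $y$ by $-y$ if necessary, at least $L/8$ coordinates of $y$ equal $-1$. Replace $p_i$ by $p_i(1+y_i)$ for $i\in B$. This gives a probability measure with at most $7L/8$ atoms and the same integrals on $V$.

Put $X_l=(\int\varphi_l^2d\nu)^{1/2}$. In this step $\int\varphi_l\,d\nu$ changes by at most $4(2u_l/L)^{1/2}X_l$, and $X_l^2$ changes by at most $4(2u_l/L)^{1/2}MX_l$. Hence $X_l$ increases by at most $2(2u_l/L)^{1/2}M$.

Repeat until at most $128M$ atoms remain. The sum of $L^{-1/2}$ over all steps is at most $CM^{-1/2}$. Therefore $X_l\le C(u_lM)^{1/2}$ throughout, and the total change in $\int\varphi_l\,d\nu$ is at most $Cu_l$. ∎

## 5. A reproducing formula with one hidden layer

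We now represent band-limited targets exactly by ridge functions with profile $g$. In our argument this formula plays the role of the approximate identity in [1].

**Lemma 7.** *Let $\tau$ be as in Lemma 2. Let $f$ be a real Schwartz function on $\mathbb R^n$ with spectrum in $\{|\xi|\le\lambda\}$ and $\|(1+|x|)f\|_2\le1$. There are a probability measure $\mu_1$ on $\{|w|\le2\lambda\}\times\mathbb R$ and a function $a$ with $|a|\le C\lambda^{n/2}$ such that, for all $x$,*
$$f(x)=\int a(w,b)\,g(w\cdot x+b)\,d\mu_1,\qquad\int a(w,b)^2\,G(w\cdot x+b)\,d\mu_1\le C\lambda^n.$$

*Proof.* Put $h_0=\kappa*(\mathbf 1_{[0,\lambda]}\tau_0)$ and $\hat h(\xi)=|\xi|^n\hat h_0(\xi)$. Both are real Schwartz functions with spectrum in $\{\frac12\le|\xi|\le2\}$. Lemma 2 i) and Young's inequality give
$$\int gh_0=\int\tau h_0=\int_0^\lambda\tau_0^2=\lambda,\qquad\|h\|_2\le C\lambda^{1/2},\qquad\|th(t)\|_2\le C\lambda^{3/2}.$$
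Define
$$R(w,b)=\int f(y)h(w\cdot y+b)\,dy=\frac1{2\pi}\int\hat h(\xi)\hat f(-\xi w)e^{\mathrm i\xi b}\,d\xi.$$
This function vanishes for $|w|>2\lambda$ and decays rapidly in $b$, uniformly in $w$. Fourier inversion in $w$ gives $\int R(w,t-w\cdot x)\,dw=(2\pi)^nf(x)h_0(t)$. Integrating against the bounded function $g(t)$, we obtain
$$\iint R(w,b)\,g(w\cdot x+b)\,db\,dw=(2\pi)^n\lambda f(x).\tag{2}$$

By Plancherel's theorem,
$$\|R\|_2^2=(2\pi)^{n-1}\|f\|_2^2\int|\hat h(\xi)|^2|\xi|^{-n}d\xi\le C\|f\|_2^2\|h\|_2^2.$$
The same bound applies to the pairs $(f,th)$ and $(y_kf,h)$. Writing $b=(w\cdot y+b)-w\cdot y$, we conclude that
$$\iint(1+b^2/\lambda^2)R^2\,db\,dw\le C\lambda.\tag{3}$$

Let $\mu_0$ be the probability measure on $\{|w|\le2\lambda\}\times\mathbb R$ with density $c_n\lambda^{-n-1}(1+b^2/\lambda^2)^{-1}$. By (2),
$$f(x)=\lambda^{n/2}\int a_0\,g(w\cdot x+b)\,d\mu_0,\qquad a_0=c_n'\lambda^{n/2}(1+b^2/\lambda^2)R.$$
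By (3), $Z:=\int(1+a_0^2)\,d\mu_0\le C$. Set
$$d\mu_1=\frac{1+a_0^2}{Z}\,d\mu_0,\qquad a=\lambda^{n/2}\frac{Za_0}{1+a_0^2}.$$
The representation and the bound on $a$ follow. Moreover $a^2d\mu_1\le Z\lambda^nd\mu_0$, and $\int G(w\cdot x+b)\,d\mu_0\le C$ by Lemma 3 ii). ∎

## 6. Error estimation for the reproducing formula with quadrature

**Proposition 1.** *Let $0<r<\alpha+\frac12$. There is $C_0=C_0(n,\alpha,r)\ge1$ with the following property. If $\sigma\in\mathcal A_\alpha$, $\lambda\ge1$, and $f$ is a real Schwartz function with spectrum in $\{|\xi|\le\lambda\}$, then*
$$E_N(f)\le C_0(\lambda^n/N)^r\,\|(1+|x|)f\|_2\qquad\text{for all }N\ge C_0\lambda^n.$$

*Proof.* We may assume $\|(1+|x|)f\|_2=1$. Choose $\beta\in(0,\alpha)$ and $\eta>0$ with $r(1+(n+1)\eta)<\beta+\frac12$. For an integer $K\ge1$, put
$$T=\lceil K^\eta\rceil,\qquad\gamma=\lceil(100\sqrt n+\alpha)\lambda T\rceil,\qquad\varepsilon_0=\lambda^{(n+1)/2}2^{-\gamma}.$$
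Since $\gamma\ge\lambda K^\eta$, we have $\varepsilon_0\le CK^{-\beta-1/2}$. We shall prove that
$$E_N(f)\le CK^{-\beta-1/2}\log(2K)\qquad\text{for some }N\le C\gamma^nKT.\tag{4}$$
As $\gamma^nKT\le C\lambda^nK^{1+(n+1)\eta}$, the proposition then follows by taking the largest $K$ for which this bound on the number of neurons is at most the given $N$.

Let $I$ be the interval in Definition 1. The Taylor polynomial of $f$ at $0$ of degree $\gamma-1$ has error at most $C\lambda^{n/2}(\sqrt n\lambda)^\gamma/\gamma!\le C\varepsilon_0$ on $Q$. If $\sigma\in C^{\gamma-1}(I)$, then (4) follows from Lemma 1. Otherwise take $\tau$ from Lemma 2, and $a,\mu_1$ from Lemma 7.

*Step 1: matching Taylor coefficients.* If $|w|\le2\lambda$ and $x\in Q$, then $|w\cdot x|\le\gamma/50$. Let $F$ be either $g$ or $S_2\tau+P$, where $\deg P\le\gamma$. By Lemma 3 iii), and since $8e/50<\frac12$,
$$\Big|F(w\cdot x+b)-\sum_{k\le\gamma}\frac{F^{(k)}(b)}{k!}(w\cdot x)^k\Big|\le C\lambda^{1/2}\frac{(8\gamma/50)^{\gamma+1}}{(\gamma+1)!}\le C\lambda^{1/2}2^{-\gamma}.$$
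Given a weight bounded by $C\lambda^{n/2}$, call its products with $F^{(|m|)}(b)w^m$, $|m|\le\gamma$, the *Taylor functions* of $F$. There are at most $(\gamma+1)^n$ of them. If two probability measures agree on them, then their weighted integrals of $F(w\cdot x+b)$ differ by at most $C\varepsilon_0$ on $Q$.

*Step 2: choosing the hidden weights.* Let $Y\subset Q$ be a set of at most $C\lambda^n$ points such that every point of $Q$ is within $1/(2\lambda)$ of $Y$. Apply Lemma 4 to $\mu_1$, the Taylor functions of $g$ with weight $a$, and the functions $a^2G(w\cdot y+b)$, $y\in Y$. We obtain atoms $(w_i,b_i)$ with masses $p_i$, where $1\le i\le L\le C\gamma^n$. Write $a_i=a(w_i,b_i)$. By Step 1 and Lemma 3 ii), for all $x\in Q$,
$$\Big|f(x)-\sum_ip_ia_ig(w_i\cdot x+b_i)\Big|\le C\varepsilon_0,\qquad\sum_ip_ia_i^2G(w_i\cdot x+b_i)\le C\lambda^n.\tag{5}$$

*Step 3: stratifying the biases.* On $\{1,\dots,L\}\times\mathbb R$, consider the probability measure $\mu_2=p_i\rho_0(t)\,dt$ and the weight $A(i,t)=a_i\psi(t)/\rho_0(t)$. The point $(i,t)$ represents the parameters $(w_i,b_i+t)$. Since $\psi$ is a Schwartz function, $|A|\le C|a_i|$ everywhere and $|A|\le C|a_i|K^{-q}$ for $|t|\ge T$. Define
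$$U_\nu F(x)=\int A(i,t)\,F(w_i\cdot x+b_i+t)\,d\nu(i,t).$$
Then $U_{\mu_2}F(x)=\sum_ip_ia_i(\psi*F)(w_i\cdot x+b_i)$. By (1) and (5),
$$\|f-U_{\mu_2}S_2\tau\|_Q\le C\varepsilon_0,\qquad U_{\mu_2}\tau_j=0\ \ (j\ge3),\qquad U_{\mu_2}P=0\tag{6}$$
for every polynomial $P$.

Divide $[-T,T)$ into cells of length $1/K$. Let $V_0$ consist of the functions $A(i,t)p(i,t)$, where each $p(i,\cdot)$ is a polynomial of degree less than $q$ on each cell and vanishes outside $[-T,T)$. Then $\dim V_0\le2qTKL$.

For $j\ge3$ and $x\in Q$, there is $v_{j,x}\in V_0$ such that
$$\varphi_{j,x}(i,t):=A(i,t)\tau_j(w_i\cdot x+b_i+t)-v_{j,x}(i,t)$$
satisfies
$$|\varphi_{j,x}(i,t)|\le C|a_i|\min(1,2^j/K)^q\,G_j(w_i\cdot x+b_i+t)^{1/2}.$$
Indeed, if $2^j>K$, take $v_{j,x}=0$. If $2^j\le K$, let $p$ on each cell be the Taylor polynomial in $t$ of degree $q-1$ at the left endpoint, and use Lemma 3 i). Outside $[-T,T)$ the decay of $A$ suffices.

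Put $\varepsilon_j=2^{-j\beta}\min(1,2^j/K)^q$ for $j\ge3$. From $\rho_0*G_j\le4^{-j\beta}G$, (5), and Lemma 3 i), we get
$$\int\varphi_{j,x}^2\,d\mu_2\le C_1^2\lambda^n\varepsilon_j^2,\qquad|\varphi_{j,x}|\le C_1\lambda^{(n+1)/2}\varepsilon_j.\tag{7}$$

*Step 4: reduction to finitely many conditions.* There is a set $Y_j\subset Q$ of at most $C(2^j\gamma)^n$ points such that $\|p\|_Q\le2\|p\|_{Y_j}$ for all polynomials $p$ of degree less than $D=2^j\gamma$. To see this, substitute $x_k=\cos\vartheta_k$, take a grid of mesh $1/(nD)$ in the angles, and apply Bernstein's inequality.

The Taylor polynomial of $\tau_j(w\cdot x+b)$ at $x=0$ of degree $D-1$ has error at most $\|\tau_j\|_\infty(D/25)^D/D!\le2^{-\gamma}\|\tau_j\|_\infty$ on $Q$. Consequently, for every probability measure $\nu$,
$$\|U_\nu\tau_j\|_Q\le2\|U_\nu\tau_j\|_{Y_j}+C2^{-j\alpha}\varepsilon_0.\tag{8}$$
Fix $J\ge3$ with $J\alpha\ge\gamma$. By Lemma 3 i), we also have
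$$\sum_{j>J}\|U_\nu\tau_j\|_Q\le C\varepsilon_0.\tag{9}$$

By Lemma 4, some finitely supported probability measure $\mu_3$ agrees with $\mu_2$ on all of the following:

- the space $V_0$;
- the functions $\varphi_{j,x}$ and $\varphi_{j,x}^2$, for $3\le j\le J$ and $x\in Y_j$;
- the Taylor functions of $S_2\tau$ with weight $A$;
- the functions $\mathbf 1_{\{i=i_0\}}A(i,t)t^k$, for $i_0\le L$ and $k\le\gamma$.

For these $j$ and $x$, (7) remains valid for $\mu_3$, and $U_{\mu_3}\tau_j(x)=0$. By (6) and Step 1,
$$\|f-U_{\mu_3}(S_2\tau+P)\|_Q\le C\varepsilon_0\qquad\text{for every }P\text{ with }\deg P\le\gamma.\tag{10}$$

*Step 5: the network.* The numbers $w_i\cdot x+b_i+t$, with $x\in Q$ and $(i,t)$ an atom of $\mu_3$, form a bounded set. By Definition 2, there are $\tilde\sigma(t)=c\sigma(wt+b)$ and $P$ of degree at most $\gamma$ with $|\tilde\sigma-\tau-P|\le2^{-\gamma}$ on this set.

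Let $V$ be spanned by $V_0$ and the Taylor functions of $S_2\tau+P$ with weight $A$. Apply Lemma 6 to $\mu_3$, the space $V$, and the functions
$$\frac{K^{1/2}\varphi_{j,x}}{C_1\varepsilon_j}\qquad(3\le j\le J,\ x\in Y_j),$$
with $u_{j,x}=nj$ and $M=C_2\gamma^nKT$. For $C_2$ large the hypotheses hold. Indeed, $\dim V\le M$. By (7), both the second moments and the suprema are at most $K\lambda^n\le M$. Finally, $\sum e^{-u_{j,x}}\le C\gamma^n\sum_j(2/e)^{nj}\le M$.

The resulting measure $\nu$ has at most $128M$ atoms, so $U_\nu\tilde\sigma$ is a network with activation $\sigma$ and at most $128M$ neurons. Since $\nu$ agrees with $\mu_3$ on $V_0$,
$$|U_\nu\tau_j(x)|=\Big|\int\varphi_{j,x}\,d(\nu-\mu_3)\Big|\le Cj\varepsilon_jK^{-1/2}\qquad(3\le j\le J,\ x\in Y_j).$$
Now write
$$f-U_\nu\tilde\sigma=\big[f-U_\nu(S_2\tau+P)\big]-U_\nu(\tilde\sigma-\tau-P)-\sum_{j\ge3}U_\nu\tau_j.$$
On $Q$, the first term is at most $C\varepsilon_0$ by (10) and Step 1. The second is at most $C\varepsilon_0$ by the choice of $\tilde\sigma$. By (8), (9), and $q>\beta$, the third is at most
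$$C\varepsilon_0+CK^{-1/2}\sum_{j\ge3}j\varepsilon_j\le CK^{-\beta-1/2}\log(2K).$$
This proves (4). ∎

## 7. Universality with sharp non-asymptotic rates

**Theorem 1.** *Let $n\ge1$, $\alpha>0$, and $0<s<n(\alpha+\frac12)$. There is $C=C(n,s,\alpha)$ such that*
$$E_N(f)\le CN^{-s/n}\|f\|_{\mathcal H^s(Q)}$$
*for every $\sigma\in\mathcal A_\alpha$, every $f\in\mathcal H^s(Q)$, and every $N\ge1$. The order is exact: for some $c=c(n,s)>0$,*
$$cN^{-s/n}\le\sup_{\sigma\in\mathcal A_\alpha}\ \sup_{\|f\|_{\mathcal H^s(Q)}\le1}E_N(f)\le CN^{-s/n}.$$

*Proof.* Let $\|f\|_{\mathcal H^s(Q)}\le1$. Extend $f$ to a function supported in $[-2,2]^n$ with $\mathcal H^s(\mathbb R^n)$ norm at most $C$. Let $f=\sum_{k\ge0}f^k$ be its Littlewood–Paley decomposition, where $f^k$ is a real Schwartz function with spectrum in $\{|\xi|\le2^{k+1}\}$. The standard estimate is $\|f^k\|_\infty\le C2^{-ks}$. For $|x|\ge4\sqrt n$, the rapid decay of the kernels gives $|f^k(x)|\le C_p2^{kn}(2^k|x|)^{-p}$ for every $p$. Hence also
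$$\|(1+|x|)f^k\|_2\le C2^{-ks}.$$

Choose $r$ and $\vartheta$ with $s/n<r<\alpha+\frac12$ and $s/r<\vartheta<n$. Given an integer $\ell\ge0$, approximate $f^k$, $k\le\ell$, by Proposition 1 with
$$N_k=\big\lceil C_02^{(k+1)n}2^{\vartheta(\ell-k)}\big\rceil$$
neurons. The total number of neurons is at most $C2^{\ell n}$, and the total error is at most
$$C\sum_{k\le\ell}2^{-ks}2^{-\vartheta r(\ell-k)}+C\sum_{k>\ell}2^{-ks}\le C2^{-\ell s}.$$
This gives the upper bound when $N$ exceeds a constant. For smaller $N$, use $E_N(f)\le\|f\|_Q$.

For the lower bound we use a standard rank argument with $\sigma(t)=e^t$. Let $m=\lceil(4N)^{1/n}\rceil$ and $F(x)=e^{\mathrm i\pi m|x|^2}$, so that $\|F\|_{\mathcal H^s(Q)}\le Cm^s$. For $k,l\in\{0,\dots,m-1\}^n$,
$$F\big((k-l)/m\big)=e^{\mathrm i\pi|k|^2/m}\,e^{-2\pi\mathrm ik\cdot l/m}\,e^{\mathrm i\pi|l|^2/m}.$$
All $m^n$ singular values of this matrix equal $m^{n/2}$. If $u,v$ are networks with $N$ exponential neurons each, then the matrix $(u+\mathrm iv)((k-l)/m)$ has rank at most $2N$. By the Eckart–Young theorem, the squared Frobenius distance between the two matrices is at least $(m^n-2N)m^n\ge m^{2n}/2$. Thus $E_N(\operatorname{Re}F)\ge\frac12$ or $E_N(\operatorname{Im}F)\ge\frac12$. Dividing by $Cm^s$ completes the proof. ∎

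**Corollary 1 (Jackson's inequality).** *Let $n\ge2$ and $\alpha>0$, or let $n=1$ and $\alpha>\frac12$. For every $\sigma\in\mathcal A_\alpha$, $f\in C(Q)$, and $N\ge1$,*
$$E_N(f)\le C(n,\alpha)\,\omega(f,N^{-1/n}).$$

*Proof.* Put $\delta=N^{-1/n}$, $\omega=\omega(f,\delta)$, and $\tilde f(x)=\min_{y\in Q}\{f(y)+\omega|x-y|/\delta\}$. Since $|f(x)-f(y)|\le(1+|x-y|/\delta)\omega$, we have $\|f-\tilde f\|_Q\le\omega$. Also $\|\tilde f-\tilde f(0)\|_{\mathcal H^1(Q)}\le C\omega/\delta$. One neuron with $w=0$ represents the constant $\tilde f(0)$, which settles the case $N=1$. For $N\ge2$, apply Theorem 1 with $s=1$ to $\tilde f-\tilde f(0)$, using the other $N-1$ neurons. ∎

**Remark 1.** Every non-polynomial activation with a bounded $k$th derivative, for some $k\ge1$, belongs to $\mathcal A_1$. Hence Theorem 1 and Corollary 1 cover the general class of [1, Section 8] with $k\ge1$, and the integrability condition imposed there can be dropped. They also cover every non-polynomial Lipschitz function, Weierstrass's function, Cantor's function, and almost every Brownian path. For the last three, the theorem of [5] does not apply on any interval. Step activations are not in $\mathcal A_\alpha$; for the Heaviside function see [12, 13].

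**Remark 2.** Theorem 9 of [1] states the rate $N^{-1/2}$ for Lipschitz targets in every dimension. For one hidden layer and $n\ge3$, this rate cannot hold uniformly over the Lipschitz ball, because the logistic and ReLU activations obey a lower bound of order $(N\log N)^{-1/n}$ [11]. Theorem 1 does give the rate $N^{-1/2}$, for every Hölder activation in Definition 1, for Lipschitz targets when $n\le2$ and for targets in $\mathcal H^{n/2}$ in every dimension.

## 8. Continuous nAI activation functions can be arbitrarily slow

However small $\alpha>0$ is, Theorem 1 gives a rate better than $N^{-1/2}$ for smooth targets. We now show that nothing of this remains for merely continuous activations.

Put $\phi(t)=(1+t^2)^{-1}-\frac12$ and $\phi_+=\max(\phi,0)$. Call a list $(w_i,b_i)_{i\le N}$ of pairs of real numbers *$(k,\delta)$-separated* if
$$N\le k,\qquad\delta\le w_i\le k^2,\qquad|b_i|\le k^2,\qquad|w_i-w_j|+|b_i-b_j|\ge\delta\quad(i\ne j).$$

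**Lemma 8.** *Fix $k\ge1$ and $0<\delta\le1$. For all sufficiently large $\Lambda$, the following holds. For every $(k,\delta)$-separated list, every closed interval $J\subset[0,1]$ of length $\delta$, and all real $c_i$,*
$$\max_{y\in J}\sum_ic_i\sin\big(\Lambda\phi(w_iy+b_i)\big)\ge\frac14\sum_i|c_i|.$$

*Proof.* The rational functions $\phi_i(y)=\phi(w_iy+b_i)$ have poles $(-b_i\pm\mathrm i)/w_i$, and these differ for different $i$. Hence $\Phi=\sum_im_i\phi_i$ is non-constant for every non-zero $m\in\{-2,\dots,2\}^N$. As the list and $m$ vary, these functions form a compact subset of $C^2[0,1]$.

We claim that $\int_Je^{\mathrm i\Lambda\Phi}\to0$ as $\Lambda\to\infty$, uniformly in $\Phi$ and $J$. Given $\Phi_0$ and $\varepsilon>0$, remove intervals of total length $\varepsilon$ around the finitely many zeros of $\Phi_0'$. On the remaining set, $|\Phi'|$ is bounded below for all $\Phi$ near $\Phi_0$. Integration by parts bounds the integral by $\varepsilon+O(1/\Lambda)$ for these $\Phi$, and compactness proves the claim.

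Choose $s_i=\pm1$ with $s_ic_i=|c_i|$, and put $W=\prod_i(1+s_i\sin\Lambda\phi_i)\ge0$. Expanding into exponentials, we find that the mean of $W$ over $J$ tends to $1$ and the mean of $s_iW\sin\Lambda\phi_i$ tends to $\frac12$, uniformly. For large $\Lambda$, the $W$-weighted mean of $\sum_ic_i\sin\Lambda\phi_i$ is therefore at least $\frac14\sum_i|c_i|$. ∎

**Theorem 2.** *Let $(\varepsilon_N)$ be any positive sequence tending to zero. There is an even continuous function $\sigma$, supported in $[-1,1]$ and with $\int\sigma>0$, such that for every $n\ge1$ and every non-constant Hölder continuous function $f$ on $Q$,*
$$\lim_{N\to\infty}\frac{E_N(f)}{\varepsilon_N}=\infty.$$

Such a $\sigma$ is nAI with a single neuron, and $E_N(f)\to0$ for every $f\in C(Q)$ by [3].

*Proof. Step 1: the activation.* Choose a strictly decreasing sequence $\eta_k\to0$ with $\eta_{50N+1}\ge\sqrt{\varepsilon_N}$ for all $N$. Put $T_k=(\eta_1+\dots+\eta_k)/k$ and $a_k=T_k-T_{k+1}>0$. Since $T_k\to0$ and $kT_k$ is increasing,
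$$\sum_{l\ge k}a_l=T_k,\qquad ka_k\le T_k,\qquad T_k\ge\max(\eta_k,T_1/k).\tag{11}$$
Define
$$\sigma_k=\sum_{l\le k}a_l\sin(\Lambda_l\phi_+),\qquad\sigma=\lim_{k\to\infty}\sigma_k,$$
where $\Lambda_1=\pi$ and the other frequencies are chosen recursively. Note that $\int\sigma_1>0$. For $k\ge2$, let $L_{k-1}$ be the Lipschitz constant of $\sigma_{k-1}$, and choose $0<\delta_k\le2^{-k}$ with
$$k^2L_{k-1}\delta_k\le a_k/16.\tag{12}$$
Then take $\Lambda_k$ so large that Lemma 8 holds for $(k,\delta_k)$ and $|\int\sin(\Lambda_k\phi_+)|\le(2T_1)^{-1}\int\sigma_1$. The series converges uniformly. Hence $\sigma$ is even, continuous, and supported in $[-1,1]$, and $\int\sigma\ge\frac12\int\sigma_1>0$.

*Step 2: reductions.* The restriction of a network to a segment is a univariate network. We may therefore assume that $f$ is Hölder on $[0,1]$ with $f(0)\ne f(1)$. Fix $d>0$ and $\rho\in(0,\frac12)$ such that $|f(x)-f(y)|\ge d$ whenever $x\le\rho$ and $y\ge1-\rho$.

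Let $u$ be any network with $N$ neurons. Since $\sigma$ is even, we can write $u=c_0+\sum_ic_i\sigma(w_ix+b_i)$ with at most $N$ distinct pairs $(w_i,b_i)$ and all $w_i>0$. At most $2N$ points satisfy $|w_ix+b_i|=1$ for some $i$. Choose closed intervals $J_0\subset[0,\rho]$ and $J_1\subset[1-\rho,1]$ of length $\rho/(4N)$ that avoid these points.

Call a neuron *active* on $J_p$ if $|w_ix+b_i|<1$ there. Otherwise $\phi_+(w_ix+b_i)=0$ on $J_p$. Discard the neurons that are active on neither interval; this does not change $u$ on $J_0\cup J_1$. The remaining neurons satisfy $w_i\le8N/\rho$ and $|b_i|\le1+8N/\rho$. Put $k_0=50N$, and assume that $N$ is so large that $1+8N/\rho\le k_0^2$ and $2^{-k_0}\le\rho/(4N)$.

*Step 3: removing one frequency at a time.* For $k\ge k_0$ we define a function $u_k$, which is a constant plus a network with activation $\sigma_k$. For all large $k$, the list of $u$ is $(k,\delta_k)$-separated, and we let $u_k$ have the same coefficients and list as $u$. Going downwards, we obtain $u_{k-1}$ from $u_k$, for $k>k_0$, as follows.

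- If the list of $u_k$ is $(k,\delta_k)$-separated, call $k$ *good*, and replace $\sigma_k$ by $\sigma_{k-1}$.
- Otherwise call $k$ *bad*. Replace $\sigma_k$ by $\sigma_{k-1}$, and remove one neuron. If some $w_i<\delta_k$, replace that neuron by the constant $c_i\sigma_{k-1}(b_i)$. If not, two pairs satisfy $|w_i-w_j|+|b_i-b_j|<\delta_k$; delete one and add its coefficient to that of the other.

There are at most $N$ bad indices. Let $m_k$ be the sum of the absolute values of the coefficients of $u_k$, excluding the constant. The sequence $m_k$ is bounded and non-decreasing. Put
$$e_k=\|u_k-f\|_{J_0}+\|u_k-f\|_{J_1},$$
so that $\lim_ke_k\le2\|u-f\|_{[0,1]}$ for the original network $u$.

If $k$ is bad, then (12) gives $\|u_k-u_{k-1}\|_{[0,1]}\le\frac{17}{16}a_km_k$. Hence
$$e_{k-1}\le e_k+3a_km_k.\tag{13}$$

Let $k$ be good. Choose $x\in J_p$ and a sign $\varsigma$ with $\varsigma(u_{k-1}-f)(x)=\|u_{k-1}-f\|_{J_p}$. Let $J\subset J_p$ be a closed interval of length $\delta_k$ containing $x$. Let $m_k^{(p)}$ be the part of $m_k$ that comes from neurons active on $J_p$. By Lemma 8, some $y\in J$ satisfies
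$$\varsigma(u_k-u_{k-1})(y)\ge\tfrac14a_km_k^{(p)}.$$
By (12), $|u_{k-1}(y)-u_{k-1}(x)|\le a_km_k/16$. Thus
$$\|u_k-f\|_{J_p}\ge\|u_{k-1}-f\|_{J_p}+\tfrac14a_km_k^{(p)}-\tfrac1{16}a_km_k-\omega(f,2^{-k}).$$
Since $m_k^{(0)}+m_k^{(1)}\ge m_k$, adding the two inequalities gives
$$e_{k-1}\le e_k-\tfrac18a_km_k+2\omega(f,2^{-k}).\tag{14}$$

*Step 4: summation.* Let $S=\sum_{k>k_0}a_km_k<\infty$. By (11) and the monotonicity of $m_k$,
$$S\ge T_km_k\ge ka_km_k\qquad(k>k_0).\tag{15}$$
The bad indices therefore contribute at most $NS/k_0=S/50$ to $S$. Sum (13) and (14) over $k>k_0$. Since $-\frac18+\frac{25}8\cdot\frac1{50}=-\frac1{16}$, we obtain
$$e_{k_0}+\frac S{16}\le2\|u-f\|_{[0,1]}+2\sum_{k>k_0}\omega(f,2^{-k}).$$

On the other hand, the oscillation of $u_{k_0}$ is at most $2T_1m_{k_0}$, and $m_{k_0}\le S/T_{k_0+1}$ by (15). Comparing a point of $J_0$ with a point of $J_1$ gives
$$d\le e_{k_0}+\frac{2T_1S}{T_{k_0+1}}\le\frac{32T_1}{T_{k_0+1}}\Big(e_{k_0}+\frac S{16}\Big).$$
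Consequently
$$\|u-f\|_{[0,1]}\ge\frac{d\,T_{50N+1}}{64T_1}-\sum_{k>50N}\omega(f,2^{-k}).$$
The last sum is exponentially small in $N$ because $f$ is Hölder, whereas $T_{50N+1}\ge T_1/(50N+1)$. The network $u$ was arbitrary, so for all large $N$,
$$E_N(f)\ge\frac{d\,T_{50N+1}}{100T_1}\ge\frac{d}{100T_1}\sqrt{\varepsilon_N}.$$
This proves the theorem. ∎

## 9. Conclusions

Any positive Hölder regularity of a non-polynomial activation, on a single interval, turns universality into the uniform rate $N^{-s/n}$ for $s<n(\alpha+\frac12)$. The constant is the same for all activations in $\mathcal A_\alpha$, and the order is exact over this class. Continuity alone gives no rate, even for compactly supported nAI activations and linear targets.

Two limitations remain. First, unlike the explicit formulas of [1], our proof selects the weights by compactness and existence arguments and does not bound their size. Second, we have not shown that $s<n(\alpha+\frac12)$ is the largest possible range. It would also be of interest to find the weakest modulus of continuity of the activation that guarantees Jackson's inequality.

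## Appendix A. Proof of Lemma 2

In this appendix, $\Delta_h$ is the forward difference of order $\gamma+1$ with step $h>0$, and constants $C'$ may depend on $\sigma$ and $\gamma$. For $F$ continuous on a compact interval $J$, let $\Omega(F,u)$ be the supremum of $|\Delta_hF|$ over all $h\le u$ and all differences with nodes in $J$. We use three classical facts [24, Chapters 2 and 6].

- **(F1)** The distance in $C(J)$ from $F$ to the polynomials of degree at most $\gamma$ is at most $C'\Omega(F,|J|)$ (Whitney's theorem).
- **(F2)** A uniformly bounded family with $\Omega(F,u)\le C'u^\alpha$ for $u\le1$ is equicontinuous (Marchaud's inequality).
- **(F3)** If $\Omega(F,u)=O(u^\gamma)$ as $u\to0$, then $F\in C^{\gamma-1}(J)$.

Note also that $\theta(uv)\le\theta(u)\theta(v)$.

*Step 1: selecting windows.* For $[b,b+(\gamma+1)h]\subset I$, let $d=d(b,h)$ be the distance of this interval from the boundary of $I$. For $\delta>0$, put
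$$H(b,h)=|\Delta_h\sigma(b)|\,(d/h)^\gamma,\qquad H_\delta(b,h)=\frac{|\Delta_h\sigma(b)|\,d^\gamma}{\delta^\gamma\,\theta(h/\delta)}.$$
Since $\sigma\notin C^{\gamma-1}(I)$, (F3) shows that $H$ is unbounded. Each $H_\delta$ is bounded, because $|\Delta_h\sigma|\le C'h^\alpha$. Moreover $H_\delta\le H$, with equality when $h\ge\delta$. Hence $\sup H_\delta\to\infty$ as $\delta\to0$.

For each $\delta$, choose $(b,h)$ with $H_\delta(b,h)\ge\frac12\sup H_\delta$. Since $H\le2^{\gamma+1}\|\sigma\|_I(d/h)^\gamma$, we have $d/h\to\infty$ as $\delta\to0$. For $|t|\le d/(2h)$, define
$$\tau^\delta(t)=\frac{\sigma(b+ht)}{\Delta_h\sigma(b)}-P_\delta(t),$$
where $P_\delta$ is the polynomial of degree at most $\gamma$ that makes $\tau^\delta$ vanish at $0,1,\dots,\gamma$. The points $b+ht$ are at distance at least $d/2$ from the boundary of $I$. The choice of $(b,h)$ therefore gives, whenever the differences are defined,
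$$\Delta_1\tau^\delta(0)=1,\qquad|\Delta_u\tau^\delta(y)|\le2^{\gamma+1}\frac{\theta(hu/\delta)}{\theta(h/\delta)}\le2^{\gamma+1}\theta(u).\tag{16}$$

*Step 2: passing to a limit.* Let $R\ge\gamma$ and let $\delta$ be small. By (F1), $\tau^\delta$ is within $C'R^\gamma$ of a polynomial of degree at most $\gamma$ on $[-R,R]$. This polynomial is bounded by $C'R^\gamma$ at $0,\dots,\gamma$, so Lagrange interpolation gives $\|\tau^\delta\|_{[-R,R]}\le C'R^{2\gamma}$.

By (F2) and the Arzelà–Ascoli theorem, $\tau^\delta$ converges locally uniformly along some sequence $\delta\to0$. The limit $\zeta$ is a continuous $\gamma$-zoom of $\sigma$ of polynomial growth, and it satisfies (16) on all of $\mathbb R$.

The function $\zeta$ is not a polynomial. Otherwise $u\mapsto\Delta_u\zeta(0)$ would be a non-zero polynomial divisible by $u^{\gamma+1}$, which contradicts (16) as $u\to\infty$.

The functions
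$$\frac{\hat\kappa(\xi)}{(e^{\mathrm i\xi}-1)^{\gamma+1}}\qquad\text{and}\qquad\chi(\xi)\Big(\frac{\mathrm i\xi}{e^{\mathrm i\xi}-1}\Big)^{\gamma+1}$$
are smooth and compactly supported. Hence $\zeta_j$ and $2^{-j(\gamma+1)}(S_j\zeta)^{(\gamma+1)}$ are convolutions of $\Delta_{2^{-j}}\zeta$ with kernels whose $L^1$ norms do not depend on $j$. By (16),
$$\|\zeta_j\|_\infty\le C'\theta(2^{-j})\quad(j\in\mathbb Z),\qquad\|(S_j\zeta)^{(\gamma+1)}\|_\infty\le C'2^j\quad(j\le0).\tag{17}$$

*Step 3: normalizing.* Let $M(j,y)$ be the root mean square of $\zeta_j$ over $[y,y+\lambda2^{-j}]$. The supremum of $M(j,y)/\theta(2^{-j})$ over $j\in\mathbb Z$ and $y\in\mathbb R$ is finite by (17). It is positive, since otherwise $\zeta$ would have spectrum in $\{0\}$ and would be a polynomial. Choose $(j_*,y_*)$ attaining at least half of this supremum, and set
$$\tau(t)=\frac{\zeta(2^{-j_*}t+y_*)}{M(j_*,y_*)}.$$
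This is again a $\gamma$-zoom of $\sigma$, and $\tau_j(t)=\zeta_{j+j_*}(2^{-j_*}t+y_*)/M(j_*,y_*)$. Property i) holds by construction, and iii) follows from (17). Property ii) follows from
$$\frac{M(j+j_*,y)}{M(j_*,y_*)}\le\frac{2\theta(2^{-j-j_*})}{\theta(2^{-j_*})}\le2\theta(2^{-j}).\qquad∎$$

## References

[1] T. Bui-Thanh, A unified and constructive framework for the universality of neural networks, arXiv:2112.14877.

[2] G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Systems 2 (1989) 303–314.

[3] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993) 861–867.

[4] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numerica 8 (1999) 143–195.

[5] H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996) 164–177.

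[6] S. Goebbels, On sharpness of error bounds for multivariate neural network approximation, arXiv:2004.02203.

[7] J. Li, T. Mao, J. Xu, Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations, arXiv:2608.18520.

[8] Z. Fu, Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks, arXiv:2608.19797.

[9] R. Bi, W. Deng, Fully deterministic shallow neural networks with localized activations: construction and optimal Sobolev approximation, arXiv:2610.09338.

[10] P. P. Petrushev, Approximation by ridge functions and neural networks, SIAM J. Math. Anal. 30 (1998) 155–189.

[11] V. E. Maiorov, R. Meir, On the near optimality of the stochastic approximation of smooth functions by neural networks, Adv. Comput. Math. 13 (2000) 79–103.

[12] Y. Yang, D.-X. Zhou, Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression, arXiv:2304.01561.

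[13] T. Mao, J. W. Siegel, J. Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996.

[14] J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

[15] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993) 930–945.

[16] J. W. Siegel, J. Xu, Approximation rates for neural networks with general activation functions, Neural Networks 128 (2020) 313–321.

[17] J. M. Almira, P. E. Lopez-de-Teruel, D. J. Romero-López, F. Voigtlaender, Negative results for approximation using single layer and multilayer feedforward neural networks, arXiv:1810.10032.

[18] N. Murata, An integral representation of functions using three-layered networks and their approximation bounds, Neural Networks 9 (1996) 947–956.

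[19] S. Sonoda, N. Murata, Neural network with unbounded activation functions is universal approximator, Appl. Comput. Harmon. Anal. 43 (2017) 233–268.

[20] Y. Makovoz, Random approximants and neural networks, J. Approx. Theory 85 (1996) 98–109.

[21] J. Matoušek, Improved upper bounds for approximation by zonotopes, Acta Math. 177 (1996) 55–73.

[22] H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten, Bl. Deutsch. Ges. Versicherungsmath. 3 (1957) 147–162.

[23] S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015) 1573–1582; theorem numbering as in arXiv:1203.5747.

[24] R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.
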